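# Heterogeneous Long Memory and the Estimation of Means in Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $T$ observations of a stationary Gaussian series with memory parameter $d$, the mean cannot be estimated with risk of smaller order than $T^{2d-1}$. We ask whether this remains true when the series is one row of the generalized dynamic factor model of Wen and Hurvich (2026), in which each row has its own memory parameter. It does not, even though the means of the rows are unrelated. If the memory parameters take $p+1$ values, the minimax risk has exact order $(T\log^{2p}T)^{2d-1}$. If they fill an interval, the risk improves by a power of $T$, and we identify the exponent as the value of an obstacle problem in a half-plane. In a sufficiently wide panel of polynomial size, the risk has the short-memory order $1/T$. In the one-factor model, the logarithmic rate and a power improvement are also attained when the dynamics are unknown.

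## 1 Introduction

A factor model explains a large panel of time series by a few common shocks. In the generalized dynamic factor model (GDFM) of Forni, Hallin, Lippi and Reichlin (2000), each series responds to these shocks through its own filter. The cross-section is useful because averaging over it removes idiosyncratic noise.

Work on factor models with long memory has mostly attached the memory parameters to the factors (Cheung, 2022; Ergemen, 2023; Ammon, Hartl and Tschernig, 2026). Wen and Hurvich (2026) also allow them to be attached to the rows, so that the same shock is integrated to different orders in different series. They derive consistency rates for dynamic principal components, and their bounds deteriorate as the orders move apart.

Their series have mean zero. Observed series have to be centered, and centering at the sample mean introduces an error of order $T^{d-1/2}$, which is $T^{-0.1}$ when $d=0.4$. This suggests a question: **can the other series in the panel help to estimate the mean of a given series?**

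There are reasons to expect a negative answer. For a single series, the best linear unbiased estimator (BLUE) has variance of order $T^{2d-1}$ (Adenstedt, 1974), and the sample mean is at least 98% efficient asymptotically (Samarov and Taqqu, 1988). Takabatake, Yu and Zhang (2025) and Ginovyan (2026) give recent treatments. Moreover, the error comes from the common shocks, so cross-sectional averaging cannot remove it, and each added series brings another unknown mean.

The answer turns out to depend on the set of memory parameters. Let $V_T$ be the variance of the BLUE computed from all $n$ series. For Gaussian data it is also the minimax risk.

| Memory parameters | Order of $V_T$ |
|---|---|
| common, or attached to the factors | $T^{2d-1}$ |
| attached to the rows, $p+1$ values | $(T\log^{2p}T)^{2d-1}$ |
| attached to the rows, filling an interval, $n=T^{\kappa}$ | $T^{-1+2(d-U_\kappa(d))_++o(1)}$ |

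Here $U_\kappa(d)$ is positive and grows linearly in $\kappa$. To our knowledge, these rates are new, as is the fact that the cross-section improves the order at all.

Two difficulties arise. The first is that the statistics which do not involve the means, namely differences, carry almost no power at the lowest frequencies. We use them anyway, by viewing the error of a tapered mean as one value of a holomorphic function of the order of integration. Differences of the other series reveal other values of that function. The second difficulty is that analytic extrapolation amplifies noise. To show that our trade-off is optimal, we construct shock paths that look like a shift of the mean in every row at once.

The closest ideas come from outside statistics. Fractional operators have a unique continuation property (Ghosh, Salo and Uhlmann, 2020) with logarithmic stability (Rüland and Salo, 2020). A holomorphic function of the order that vanishes along integer shifts underlies the qualitative "entanglement principle" of Feizmohammadi and Lin (2024), which extends work of Feizmohammadi, Krupchyk and Uhlmann. We also use the duality between linear estimation and optimal recovery (Donoho, 1994), Blaschke products as in the Müntz–Szász theorem, and polynomial extrapolation of logarithmic degree (Demanet and Townsend, 2019).

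Section 2 gives the model and assumptions, and Section 3 constructs the estimators. Section 4 states the rates, Section 5 evaluates them in an example, and Section 6 concludes. Proofs are in Appendices A–C.

## 2 The Model

For $1\le i\le n$ and $1\le t\le T$ we observe
$$
x_{it}=\mu_i+\chi_{it}+\xi_{it},\qquad \chi_{it}=b_i(L)u_t,\qquad b_i(L)=(1-L)^{-d_i}g_i(L). \tag{1}
$$
Here $L$ is the lag operator and $g_i(L)=\sum_{r\in\mathbb Z}g_{i,r}L^r$ is a real $1\times q$ filter with long-run loading $\gamma_i=g_i(1)$. The vector $\mu\in\mathbb R^n$ is unrestricted. The target is $\mu_1$, and we write $d=d_1$. Let $V_T$ be the smallest variance of a linear estimator that is unbiased for $\mu_1$ at every $\mu$.

### 2.1 Finitely Many Values vs. an Interval

Consider $\chi_{it}=\gamma_i(1-L)^{-d_i}u_t$ with $q=1$. If the $d_i$ take $p+1$ values, there is a static representation with $p+1$ factors, all driven by one shock. In the terminology of Wen and Hurvich (2026), the model is stackable. If the $d_i$ fill an interval, it is non-stackable. The first case will give a logarithmic gain and the second a power gain.

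### 2.2 Assumptions

We write $\iota=\sqrt{-1}$ and $z=\exp(-\iota\theta)$. The norm $\|\cdot\|_2$ is that of $L^2(d\theta/2\pi)$, and unit white noise has spectral density one. Constants $c,C$ do not depend on $n$ or $T$.

**Assumption 1.** The process $u_t$ is $q$-variate orthonormal white noise. The process $(\xi_{1t},\dots,\xi_{nt})'$ is stationary, has mean zero, and is orthogonal to $u$ at all leads and lags. The eigenvalues of its spectral density lie in a fixed interval $[\Lambda^-,\Lambda^+]\subset(0,\infty)$.

**Assumption 2.** All $d_i$ lie in $[d_-,d_+]\subset(0,1/2)$, and $\gamma_1\ne0$. For every $A$,
$$\sup_i\sum_r(1+|r|)^A\|g_{i,r}\|<\infty .$$
The number of series $n=n(T)$ satisfies $\log n=O(\log T)$.

Uniformly stable ARMA filters of bounded order with bounded coefficients satisfy the summability condition.

**Assumption 3.** One of the following holds.

(a) The $d_i$ take exactly $p+1$ values $e_0=d,e_1,\dots,e_p$. For some fixed $n_0\le n$ and each $k$, the vector $\gamma_1$ lies in the span of $\{\gamma_i:i\le n_0,\ d_i=e_k\}$.

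(b) We have $d_-<d_+$ and $\log n/\log T\to\kappa\in(0,\infty)$. There are constants $s^\pm>0$ such that, for all large $n$ and every interval $I\subset[d_-,d_+]$ of length $|I|\ge(\log n)^{-3}$,
$$
s^-\mathbf I_q\preceq\frac1{n|I|}\sum_{i\le n,\ d_i\in I}\gamma_i'\gamma_i\preceq s^+\mathbf I_q .
$$

**Remark.** Case (a) allows fixed $n$. For $q=1$ it requires only one nonzero loading at each value. Case (b) is pervasiveness, localized in the memory parameter. It holds almost surely for i.i.d. bounded pairs $(d_i,\gamma_i)$ if the density of $d_i$ and the eigenvalues of $E[\gamma_i'\gamma_i\mid d_i]$ are bounded away from zero and infinity on $[d_-,d_+]$.

The following lemma expresses $V_T$ through the largest shift of the mean that a shock path of unit energy can imitate. It is proved in Appendix A.

**Lemma 2.1.** *Under Assumptions 1 and 2, $V_T\asymp\sup\nu_1^2$, where the supremum is over $v\in\ell^2(\mathbb Z)^q$ and $\nu\in\mathbb R^n$ satisfying*
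$$
\|v\|^2+\sum_{i=1}^n\sum_{t=1}^T\big(b_i(L)v_t-\nu_i\big)^2\le1. \tag{2}
$$
*For Gaussian data, $V_T=\inf_{\hat\mu}\sup_\mu E(\hat\mu-\mu_1)^2$, with the infimum over all estimators.*

## 3 Extrapolation Approach

For an integer $m\ge1$, set
$$
\ell=\Big\lfloor\frac T{m+1}\Big\rfloor,\qquad \varphi(z)=\Big(\frac1\ell\sum_{r=0}^{\ell-1}z^r\Big)^{m+1}.
$$
For $0\le j\le m$, the statistic $\varphi(L)(1-L)^jx_{iT}$ uses only observed data. The inner average is bounded by $\min\{1,2/(\ell|1-z|)\}$. Hence, for any fixed $x_0>-1/2$,
$$
\big\|\varphi(z)|1-z|^x\big\|_2\le C(2/\ell)^x\ell^{-1/2},\qquad x_0\le x\le m+\tfrac14, \tag{3}
$$
with $C$ depending only on $x_0$.

The map $w\mapsto\varphi(L)(1-L)^{-w}u_T$ is holomorphic on $\Omega=\{\operatorname{Re}w<1/2\}$. Its value at $w=d$ gives the main error of the tapered mean $\varphi(L)x_{1T}$. For $j\ge1$, its value at $w=d_i-j$ is seen, up to the loading and noise, in $\varphi(L)(1-L)^jx_{iT}$. That statistic does not involve $\mu$. We therefore extrapolate from the points $d_i-j$ to $d$ and subtract the result.

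For an explicit construction, take Assumption 3(a) with $p\ge1$. Let $y_{0t}=x_{1t}$. For $k\ge1$, let $y_{kt}$ be a fixed linear combination of rows with memory $e_k$ whose long-run loading is $\gamma_1$. Define
$$
\Phi(w)=\frac{\prod_{k=0}^p\Gamma(w+1-e_k)}{\Gamma(5-w)^p},\qquad
c_{kj}=\operatorname*{Res}_{w=e_k-j}\frac{\Phi(w)}{\Phi(d)(w-d)},
$$
and choose
$$
\eta=\tfrac12\min\{d_-,\tfrac15\},\qquad m=\Big\lfloor\frac{\eta\log T}{2p}\Big\rfloor,\qquad N=\ell\,(m/12)^{2p+1}.
$$
The estimator is
$$
\hat\mu=\varphi(L)x_{1T}+\sum_{k=0}^p\sum_{j=1}^m c_{kj}N^{j+d-e_k}\varphi(L)(1-L)^jy_{kT}. \tag{4}
$$
It is unbiased. We will show that it is as accurate, in order, as an average of $N\asymp T\log^{2p}T$ observations.

## 4 Rates for the Mean in the Long Memory GDFM

### 4.1 Rates of the Oracle Estimator

**Proposition 1.** *Under Assumptions 1, 2 and 3(a),*
$$
V_T\asymp\big(T\log^{2p}T\big)^{2d-1}.
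$$
*For $p\ge1$, the estimator (4) attains this order.*

Each additional memory parameter thus multiplies the effective sample size by $\log^2T$. Already for two series with one shock and different memory, the relative efficiency of the sample mean tends to zero.

**Remark.** Suppose instead that memory is attached to the factors, so that $b_{il}(L)=(1-L)^{-d_l}g_{il}(L)$. Then $V_T\asymp T^{2d-1}$ with $d=\max\{d_l:g_{1l}(1)\neq0\}$. This is proved together with the case $p=0$.

For the interval case, define a union of slits in $\Omega$ and an obstacle on it:
$$
\mathcal K=\bigcup_{j\ge1}[d_--j,\ d_+-j],\qquad \psi(e-j)=e+\frac\kappa2\quad(d_-\le e\le d_+).
$$
The obstacle is the exponent of the signal-to-noise ratio $T^e\sqrt n$ of the rows with memory near $e$. Let
$$
U_\kappa(d)=\inf\big\{W(d):\ W\ge0\text{ superharmonic on }\Omega,\ \ W\ge\psi\text{ on }\mathcal K\big\}. \tag{5}
$$

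**Proposition 2.** *Under Assumptions 1, 2 and 3(b),*
$$
\lim_{T\to\infty}\frac{\log V_T}{\log T}=-1+2\big(d-U_\kappa(d)\big)_+ .
$$
*If $U_\kappa(d)>d$, then $V_T\asymp1/T$. Moreover,*
$$
\Big(d_-+\frac\kappa2\Big)\frac{\arcsin x}{K(k)}\ \le\ U_\kappa(d)\ \le\ \Big(d_++\frac\kappa2\Big)\frac{\arcsin x}{\pi/2}, \tag{6}
$$
*where $x=\frac{1-2d}{3-2d_+}$, $k=\frac{3-2d_+}{3-2d_-}$ and $K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$.*

The gain is a power of $T$ for every $\kappa>0$, and the rate is root-$T$ for all large $\kappa$. The exponent does not depend on $q$, on the short-memory filters, or on the density of the $d_i$.

**Remark.** These rates also govern the level of the common component. The statistic $\bar x_1-\hat\mu_{\rm BLUE}$ estimates $T^{-1}\sum_t\chi_{1t}$ with mean squared error at most $2V_T+2\Lambda^+/T$. Conversely, any estimator $\hat\chi$ yields the estimator $T^{-1}\sum_t(x_{1t}-\hat\chi_{1t})$ of $\mu_1$. For Gaussian data, therefore,
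$$
\sup_\mu E\,\frac1T\sum_{t=1}^T(\hat\chi_{1t}-\chi_{1t})^2\ge\frac{V_T}2-\frac{\Lambda^+}T .
$$

### 4.2 Feasible Estimation of the Mean

The BLUE requires the covariance structure, and extrapolation is sensitive to errors in it. Nevertheless, polynomially accurate estimates of $d_i$ and $\gamma_i$ suffice for a gain.

**Proposition 3.** *Let Assumptions 1 and 2 hold with $q=1$, jointly Gaussian $(u,\xi)$, and $\inf_i|\gamma_i|>0$. There are estimators $\tilde\mu$, depending only on the data and on $d_\pm$, such that:*

*(i) under Assumption 3(a), $\tilde\mu-\mu_1=O_P\big((T\log^{2p}T)^{d-1/2}\big)$;*

*(ii) under Assumption 3(b), $\tilde\mu-\mu_1=O_P(T^{d-1/2-\eta'})$ for some $\eta'>0$ depending only on $d_\pm$.*

*The distributions of these errors do not depend on $\mu$.*

Part (i) matches the oracle rate. We do not claim that $\eta'$ in part (ii) is optimal.

## 5 Numerical Illustration

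Take $[d_-,d_+]=[0.1,0.3]$ and $d=0.2$. The sample mean has variance of order $T^{-0.6}$. In (6) we have $x=1/4$, $k=6/7$ and $K(k)\approx2.130$. Writing $V_T=T^{-\alpha+o(1)}$ gives the following ranges.

| $n$ | $T^{1/2}$ | $T$ | $T^2$ | $T^4$ |
|---|---|---|---|---|
| $\alpha$ | $[0.68,0.78]$ | $[0.74,0.86]$ | $[0.86,1]$ | $1$ |

The transition to $V_T\asymp1/T$ occurs at some $\kappa\in[1.88,3.18]$. These figures evaluate the asymptotic bounds and are not simulation results. The tuning constants in our estimators were chosen to simplify the proofs, and we make no finite-sample claim for them.

## 6 Conclusion

Row-specific memory parameters carry information about the means that no single series contains. Finitely many values extend the effective sample by a power of $\log T$. An interval of values extends it by a power of $T$, and can remove the effect of long memory on the rate.

Three questions remain open: the constant in Proposition 1, the rate when the span condition in Assumption 3(a) fails, and the optimal exponent in the interval case when the dynamics are unknown.

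---

# Appendix

The proofs use the lemmas as follows.

| Result | Upper bound | Lower bound |
|---|---|---|
| Proposition 1 | Lemma C.1 | Lemmas C.2, C.3 |
| Proposition 2 | Lemmas 2.1, C.5 | Lemmas C.2, C.4 |
| Proposition 3 | Lemmas C.1, C.6 | |

Put $\psi^*=d_++\kappa/2$. For $R\ge2$, let $\omega_R$ be the harmonic measure in $\Omega$ of $\{\frac12+\iota y:|y|>R\}$. The Poisson formula gives
$$
\omega_R(w)\ge\tfrac12\ \text{ if }|w-\tfrac12|\ge R,\qquad \omega_R(d)\le1/R. \tag{7}
$$

## A Proof of Lemma 2.1

Stack the observations in one vector, with mean $J\mu$ and covariance matrix $\Sigma$. Let $\mathcal B$ map $v\in\ell^2(\mathbb Z)^q$ to $(b_i(L)v_t)_{i\le n,\,t\le T}$. By Assumption 1,
$$c(\mathcal B\mathcal B'+\mathbf I)\preceq\Sigma\preceq C(\mathcal B\mathcal B'+\mathbf I).$$
The Gauss–Markov theorem gives
$$
V_T=\big[(J'\Sigma^{-1}J)^{-1}\big]_{11}=\max\{\nu_1^2:\ \nu'J'\Sigma^{-1}J\nu\le1\}.
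$$
The first claim follows from the identity $y'(\mathcal B\mathcal B'+\mathbf I)^{-1}y=\min_v\{\|v\|^2+\|\mathcal Bv-y\|^2\}$.

In the Gaussian case, the Bayes risk under the prior $N(0,\tau\mathbf I)$ is $[(J'\Sigma^{-1}J+\tau^{-1}\mathbf I)^{-1}]_{11}$. This tends to $V_T$ as $\tau\to\infty$, and the BLUE has constant risk $V_T$. ∎

## B Proofs of Propositions 1, 2 and 3

### B.1 Proof of Proposition 1

*Upper bound for $p\ge1$.* Let $a_j=4^{(p+1)j}(j!)^{-2p-1}$. We have $4^{p+1}(2N/\ell)\le\frac12(m/3)^{2p+1}$ and $m^m\le3^mm!$. Hence
$$
a_m(2N/\ell)^m\le2^{-m},\qquad
\sum_{j\ge0}a_j(2N/\ell)^j\le\Big(\sum_{j\ge0}\frac{(m/3)^j}{j!}\Big)^{2p+1}\le\exp(pm)\le T^{\eta/2}. \tag{8}
$$
Since $\|g_i(z)-\gamma_i\|\le C|1-z|$, we can write
$$y_{kt}=Ey_{kt}+(1-L)^{-e_k}\gamma_1u_t+\tilde\xi_{kt},$$
where $\tilde\xi_k$ has bounded spectral density. By (3) and (8), the terms in (4) involving $\tilde\xi$ have total standard deviation at most
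$$
CN^{d-d_-}\ell^{-1/2}T^{\eta/2}=o(N^{d-1/2}).
$$

The rest of $\hat\mu-\mu_1$ is $\varphi(L)N^dH_m(N(1-L))\gamma_1u_T$, where
$$
H_m(s)=s^{-d}+\sum_{k=0}^p\sum_{j=1}^mc_{kj}s^{j-e_k}.
$$
Because $\operatorname{Re}(1-z)\ge0$, Lemma C.1 applies at $s=N(1-z)$. Using $|\varphi|\le1$, (3) and (8), the standard deviation of this part is at most
$$
CN^d\Big\|\min\{|N(1-z)|^{-d},|N(1-z)|^{-1}\}\Big\|_2+CN^da_m(2N/\ell)^{m+1/4}\ell^{-1/2}
\le CN^{d-1/2}\big(1+(N/\ell)^{3/4}2^{-m}\big).
$$
The last factor is bounded, since $N/\ell$ is a power of $m/12$. Thus $\operatorname{var}\hat\mu\le CN^{2d-1}$.

*Lower bound for $p\ge1$.* Choose $A$ with $nT^{1-2A}\le1$. Apply Lemma C.2 to the sequence constructed in Lemma C.3.

*The case $p=0$, and memory attached to the factors.* The spectral density of $x_1$ is at most $C|\theta|^{-2d}$, so the sample mean gives the upper bound.

For the lower bound, choose a shock $l$ with memory $d$ and $g_{1l}(1)\ne0$. Let $h_t=T^{d-1/2}h^0(t/T)$, where $h^0$ is smooth, compactly supported, and equal to one on $[-2,2]$. Let $v$ have $l$th coordinate $(1-L)^dh$ and all others zero. Hölder's inequality gives $\|v\|\le\|h\|^{1-d}\|(1-L)h\|^d\le C$. For $1\le t\le T$ and every $A$,
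$$b_i(L)v_t=g_{il}(1)T^{d-1/2}+O(T^{-A})$$
uniformly in $i$. Lemma 2.1 now gives $V_T\ge cT^{2d-1}$. ∎

### B.2 Proof of Proposition 2

*Lower bound.* Taking $v=0$ and $\nu=(T^{-1/2},0,\dots,0)'$ in (2) gives $V_T\ge c/T$. Lemmas C.2 and C.4 give $V_T\ge cT^{2d-1-2U_\kappa(d)-2\varepsilon}$ for every $\varepsilon>0$.

*Upper bound.* Fix an integer $R\ge2$ and $\varepsilon>0$. Let $(v,\nu)$ satisfy (2), and let $F$ be the function in Lemma C.5. We bound $|F(d)|$, so we may assume $F\not\equiv0$.

For large $T$, the function $W_T=\varepsilon-\log|F|/\log T$ is superharmonic and nonnegative on the half-disc $\Omega_R=\Omega\cap\{|w-\frac12|<R+1\}$. It dominates $\psi$ on $\mathcal K\cap\Omega_R$. Define
$$
W=\min\{W_T+2\psi^*\omega_R,\ \psi^*\}\ \text{ on }\Omega_R,\qquad W=\psi^*\ \text{ on }\Omega\setminus\Omega_R .
$$
By (7), $W=\psi^*$ whenever $|w-\frac12|\ge R$. Hence $W$ is superharmonic on $\Omega$ and admissible in (5). It follows that $U_\kappa(d)\le W_T(d)+2\psi^*/R$. Lemma C.5 then gives, uniformly in $(v,\nu)$,
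$$
|\nu_1|\le T^{d-1/2-U_\kappa(d)+\varepsilon+2\psi^*/R}+CT^{-1/2}.
$$
Since $\varepsilon$ and $R$ are arbitrary, Lemma 2.1 yields the limit. It also yields $V_T\le C/T$ when $U_\kappa(d)>d$.

*The bounds (6).* Put $X(w)=(1-2w)/(3-2d_+)$. The function $\frac2\pi\operatorname{Re}\arcsin X(w)$ is continuous and nonnegative on $\Omega$. It is harmonic off $(-\infty,d_+-1]\supset\mathcal K$, and attains its maximum, one, on that half-line. It is therefore superharmonic, and $\psi^*$ times it is admissible in (5). This gives the upper bound.

By the minimum principle, every admissible $W$ dominates $d_-+\kappa/2$ times the harmonic measure of the first slit $\{1\le X\le1/k\}$ in $\Omega$ minus that slit. The Schwarz–Christoffel map of a quadrant onto a rectangle shows that this harmonic measure is
$$
\frac1{K(k)}\operatorname{Re}\int_0^{X(w)}\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}} .
$$
At $w=d$ it is at least $(\arcsin x)/K(k)$. ∎

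### B.3 Proof of Proposition 3

Changing the sign of $u$ if necessary, assume $\gamma_1>0$. We work on the event of Lemma C.6, whose probability tends to one. Both estimators below equal $\varphi(L)x_{1T}$ plus a function of differenced data, so their errors do not depend on $\mu$.

(i) Scan the rows in order. Keep a row if its $\hat d_i$ differs by more than $1/\log T$ from the estimates of all rows already kept. For large $T$ this selects the first row $i_k$ at each value $e_k$, and so determines $p$. If $p=0$, use the sample mean. Otherwise use (4) with $y_{kt}=(\gamma_1/\gamma_{i_k})x_{i_kt}$, replacing the memory parameters and loadings by their estimates.

By Lemma C.1 and Cauchy's estimate, the gradient of $c_{kj}$ in $(e_0,\dots,e_p)$ is $O(a_j)$ near the true values. Thus estimation changes the weight on $\varphi(L)(1-L)^jx_{i_kT}$ by at most
$$CT^{-\eta}(\log T)\,a_jN^{j+d-e_k}.$$
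By (3), that statistic has mean zero and standard deviation at most $C(2/\ell)^{j-e_k}\ell^{-1/2}$. Summing with (8), the change in the estimator is
$$
O_P\big(T^{-\eta/2}(\log T)(N/\ell)^{1/2}N^{d-1/2}\big)=o_P(N^{d-1/2}).
$$
Proposition 1 completes this part.

(ii) Use the taper with $m=3$. Put $C_0=18/(d_+-d_-)$ and $r=\lfloor\eta\log T/(2\log C_0)\rfloor$. For $k=1,\dots,r$, choose the row $i_k$ whose $\hat d_i$ is nearest to $d_-+k(d_+-d_-)/r$. By Assumption 3(b), the nodes $\lambda_k=\hat d_{i_k}-1\in[-1,-\frac12]$ are increasing, with gaps of at least $(d_+-d_-)/(2r)$. Let $P$ be the polynomial of degree less than $r$ with
$$
P(\lambda_k)=\hat\gamma_{i_k}^{-1}T^{1/2-\lambda_k}\varphi(L)(1-L)x_{i_kT},
$$
and set
$$
\tilde\mu=\varphi(L)x_{1T}-\hat\gamma_1T^{\hat d_1-1/2}P(\hat d_1).
$$

Let $d'=(d_++\frac12)/2$, and let $Q$ be the rectangle $-3\le\operatorname{Re}w\le d'$, $|\operatorname{Im}w|\le2$. The function
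$$M(w)=T^{1/2-w}\varphi(L)(1-L)^{-w}u_T$$
is holomorphic in mean square. By (3), $\int_{\partial Q}|M(w)||dw|=O_P(1)$. Inside $Q$ we use the version given by the Cauchy integral. Then $M$ and $M'$ are uniformly $O_P(1)$ on $[-1,d_+]$.

Each process $x_{it}-\mu_i-\gamma_i(1-L)^{-d_i}u_t$ is Gaussian with uniformly bounded spectral density. Combining (3), a union bound over the rows, and Lemma C.6 gives
$$
\max_k|P(\lambda_k)-M(\lambda_k)|=O_P(T^{-\eta}\log T),
$$
$$
\hat\gamma_1^{-1}T^{1/2-\hat d_1}\big(\varphi(L)x_{1T}-\mu_1\big)=M(\hat d_1)+O_P(T^{-\eta}\log T).
$$

Let $P_0$ interpolate $M$ exactly at the nodes. By the spacing of the nodes, the absolute values of the Lagrange weights at $\hat d_1$ sum to at most
$$
\Big(\frac{3r}{d_+-d_-}\Big)^{r-1}\frac{2^{r-1}}{(r-1)!}\le C_0^r\le T^{\eta/2}.
$$
Hence $(P-P_0)(\hat d_1)=O_P(T^{-\eta/2}\log T)$. Hermite's formula gives
$$
(M-P_0)(\hat d_1)=\frac1{2\pi\iota}\oint_{\partial Q}\frac{M(w)}{w-\hat d_1}\prod_{k=1}^r\frac{\hat d_1-\lambda_k}{w-\lambda_k}\,dw .
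$$
On $\partial Q$ we have $|w-\lambda_k|\ge d'-\lambda_k$. So each factor of the product has modulus at most $\varrho=(1+d_+)/(1+d')<1$. Therefore
$$\tilde\mu-\mu_1=T^{d-1/2}\,O_P\big(\varrho^r+T^{-\eta/2}\log T\big),$$
which proves the claim because $r\asymp\log T$. ∎

## C Lemmas Used in Appendix B

### C.1 The Extrapolation Kernel

**Lemma C.1.** *Let $p\ge1$ and $a_j=4^{(p+1)j}(j!)^{-2p-1}$. Then $|c_{kj}|\le Ca_j$, uniformly on a fixed complex neighborhood of $(e_0,\dots,e_p)$. For all $m\ge0$ and all $s\neq0$ with $\operatorname{Re}s\ge0$,*
$$
|H_m(s)|\le C\min\{|s|^{-d},|s|^{-1}\}+Ca_m|s|^{m+1/4}.
$$
*The constant $C$ does not depend on $j$, $m$ or $s$.*

*Proof.* The functional equation of $\Gamma$ gives
$$
\Phi(w-1)=\frac{\Phi(w)}{(5-w)^p\prod_{k=0}^p(w-e_k)}. \tag{9}
$$
The poles $e_k-j$, $j\ge1$, are simple. At $w=e_k-j$ we have
$$|w-e_{k'}|\ge(j+1)/4,\qquad |5-w|\ge j+1,\qquad |w-d|\le|w-1-d|.$$
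Thus $|c_{k,j+1}|\le4^{p+1}(j+1)^{-2p-1}|c_{kj}|$. These inequalities persist for nearby complex parameters, on which the $c_{kj}$ depend holomorphically. This proves the first claim.

By Stirling's formula,
$$|\Phi(x+\iota y)|=O\big(|y|^{3/2-2p}\exp(-\pi|y|/2)\big)\qquad(|y|\to\infty),$$
uniformly for $x$ in bounded subsets of $(-\infty,1]$. Also $|s^{-x-\iota y}|\le|s|^{-x}\exp(\pi|y|/2)$. So the integrand of
$$
H(s)=\frac1{2\pi\iota}\int_{\operatorname{Re}w=1}\frac{\Phi(w)}{\Phi(d)(w-d)}\,s^{-w}\,dw
$$
is $O(|y|^{-3/2})$. It follows that $|H(s)|\le C/|s|$ and that the line of integration may be moved to the left.

Move it to $\operatorname{Re}w=-m-\frac14$. The residues sum to $H_m(s)$. Iterating (9) gives $|\Phi(-m-\frac14+\iota y)|\le a_m|\Phi(-\frac14+\iota y)|$, and therefore
$$|H(s)-H_m(s)|\le Ca_m|s|^{m+1/4}.$$
The case $m=0$ shows that $|H(s)|\le C|s|^{-d}$ for $|s|\le1$. The three bounds together prove the second claim. ∎

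### C.2 Shock Paths That Imitate a Shift of the Means

**Lemma C.2.** *Let Assumptions 1 and 2 hold. Suppose that a real scalar sequence $v$ has $\|v\|\le C$ and*
$$
\big|(1-L)^{-e}v_t-\rho(e)\big|\le\tau\qquad\text{for }|t|\le2T,\ e\in\{d_1,\dots,d_n\},
$$
*where $nT\tau^2\le C$. Then $V_T\ge c\rho(d)^2$.*

*Proof.* By Cauchy–Schwarz, $(1-L)^{-e}v_t$ is bounded uniformly in $t$ and $e\in[d_-,d_+]$. Split the filter $g_i$ at $|r|=T$. For $1\le t\le T$ and every $A$, Assumption 2 gives
$$
b_i(L)\gamma_1'v_t=\gamma_i\gamma_1'\rho(d_i)+O(\tau+T^{-A}).
$$
Put $\nu_i=\gamma_i\gamma_1'\rho(d_i)$. A fixed multiple of $(\gamma_1'v,\nu)$ then satisfies (2), and Lemma 2.1 applies. ∎

**Lemma C.3.** *Let $p\ge1$, let $e_0=d,\dots,e_p\in(0,1/2)$ be distinct, and fix an integer $A\ge2$. There is a real sequence $v$ with $\|v\|\le C$ such that*
$$
(1-L)^{-e_k}v_t=\rho(e_k)+O(T^{-A})\quad(|t|\le2T,\ 0\le k\le p),\qquad |\rho(d)|\asymp(T\log^{2p}T)^{d-1/2}.
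$$

*Proof.* **Construction.** Write $e=e_p$, $S=4T$ and $m=\lceil2A\log T\rceil$. Let $f$ vanish on $(-\infty,0)$ and have Laplace transform
$$
\hat f(\zeta)=\frac1{(1+\zeta)^{A+1}}\prod_{k=0}^{p-1}\prod_{j=1}^m\frac{j+\frac12-e_k-\zeta}{j+\frac12-e_k+\zeta}.
$$
The product has modulus one on the imaginary axis. By Plancherel's theorem, $f,f',\dots,f^{(A)}$ are bounded in $L^2(\mathbb R)$ uniformly in $m$. In particular, $|f|\le C$.

Set $h(y)=y^{e-1/2}f(\log(y/S))$ for $y\ge S$, and $h(y)=0$ otherwise. Then
$$
\int y^{2l-2e}|h^{(l)}(y)|^2dy\le C,\qquad 0\le l\le A. \tag{10}
$$
The poles of $\hat f$ lie in $(-\infty,-1]$, so the sequence $h_t=h(-t)$ is square summable. Let $v=(1-L)^eh$.

**The norm of $v$.** Keeping the terms with $r\le\pi/|\theta|$ shows that $|1-z|^{2e}\le C\sum_{r\ge1}r^{-1-2e}|1-z^r|^2$. Hence
$$
\|v\|^2\le C\sum_{s<s'}\frac{(h(s')-h(s))^2}{(s'-s)^{1+2e}} .
$$
Pairs with $s\le s'/2$ contribute at most
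$$C\sum_{s\ge S}s^{-2e}h(s)^2\le C\int y^{-2e}(h^2+h'^2)\,dy.$$
For the other pairs, use $(h(s')-h(s))^2\le(s'-s)\int_s^{s'}h'^2$. A point $y$ lies inside at most $r$ such intervals of length $r$, and necessarily $r\le y$. These pairs therefore contribute at most $C\int y^{2-2e}h'^2\,dy$. By (10), $\|v\|\le C$.

**The responses.** Let $|t|\le2T$. For $k=p$ the response is $h(-t)=0$, so $\rho(e_p)=0$. For $k<p$, put $\delta=e_k-e$, so that $0<|\delta|<1/2$. Then
$$
(1-L)^{-e_k}v_t=\sum_{s\ge S}\pi_\delta(t+s)h(s),\qquad \pi_\delta(y)=\frac{\Gamma(y+\delta)}{\Gamma(\delta)\Gamma(y+1)} .
$$
The expansion of Tricomi and Erdélyi (1951) states that
$$\pi_\delta(y)=\sum_{l=0}^{A-1}\beta_ly^{\delta-1-l}+O(y^{\delta-1-A}),\qquad \beta_0=1/\Gamma(\delta).$$
Since $t+s\asymp s$ and $|f|\le C$, the remainder contributes $O(T^{-A})$.

For $G(y)=(t+y)^{\delta-1-l}h(y)$, Poisson summation gives $|\sum_sG(s)-\int G|\le C\int|G^{(A)}|$. This is $O(T^{-A})$ by (10) and Cauchy–Schwarz. Since $|t|/y\le1/2$, the binomial series gives
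$$
\int G=S^{e_k-1/2-l}\sum_{j\ge0}\binom{\delta-1-l}{j}\Big(\frac tS\Big)^j\hat f\big(l+j+\tfrac12-e_k\big).
$$
The terms with $1\le l+j\le m$ vanish by construction. Those with $l+j>m$ sum to at most $C\sum_{j>m-A}j^A2^{-j}=O(T^{-A})$. Only the term $l=j=0$ remains, and it gives
$$
\rho(e_k)=S^{e_k-1/2}\,\hat f(\tfrac12-e_k)/\Gamma(e_k-e_p).
$$
Finally,
$$
\hat f(\tfrac12-d)\asymp\prod_{k=0}^{p-1}\prod_{j=1}^m\frac{j+d-e_k}{j+1-d-e_k}\asymp m^{-p(1-2d)}. \qquad∎
$$

**Lemma C.4.** *Let Assumptions 2 and 3(b) hold, and let $\varepsilon>0$. For all large $T$, there is a sequence satisfying the hypotheses of Lemma C.2 with $\rho(d)\ge cT^{d-1/2-U_\kappa(d)-\varepsilon}$.*

*Proof.* **A holomorphic function that is small on $\mathcal K$.** Put $\delta=\varepsilon/6$, and fix $R\ge2$ with $2\psi^*/R\le\delta$. Choose $W$ admissible in (5) with $W(d)\le U_\kappa(d)+\delta$.

By the Riesz decomposition theorem (Armitage and Gardiner, 2001, Chapter 4), a nonnegative superharmonic function on $\Omega$ has the form
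$$
W=W_0+\int G(\cdot,\lambda)\,\sigma(d\lambda),\qquad G(w,\lambda)=-\log|B_\lambda(w)|,\qquad B_\lambda(w)=\frac{w-\lambda}{w+\bar\lambda-1}.
$$
Here $W_0\ge0$ is harmonic and $\sigma\ge0$ is locally finite. Since $W(d)<\infty$, we have $\sigma(\{d\})=0$.

Let compact sets $E_l$ increase to $\Omega\setminus\{d\}$. The continuous functions $W_0+\int_{E_l}\min\{G,l\}\,d\sigma$ increase to $W$. By compactness, one of them exceeds $\psi-\delta$ on $\mathcal K_R=\mathcal K\cap\{|w-\frac12|\le R\}$.

For this $l$, the kernel $\min\{G,l\}$ is uniformly continuous on $\mathcal K_R\times E_l$, and $G(d,\cdot)$ is uniformly continuous on $E_l$. We can therefore replace $\sigma$ on $E_l$ by finitely many atoms $\sigma_\alpha$ at points $\lambda_\alpha\ne d$, changing both integrals by at most $\delta$. By (7), the function
$$
\tilde W=W_0+2\psi^*\omega_R+\sum_\alpha\sigma_\alpha G(\cdot,\lambda_\alpha)
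$$
satisfies $\tilde W\ge\psi-2\delta$ on all of $\mathcal K$, and $\tilde W(d)\le U_\kappa(d)+3\delta$.

Let $Y$ be holomorphic on $\Omega$ with real part $W_0+2\psi^*\omega_R$, and put
$$F=T^{-Y}\prod_\alpha B_{\lambda_\alpha}^{\lceil\sigma_\alpha\log T\rceil}.$$
Multiply $F$ by a unimodular constant so that $F(d)>0$, and then replace it by $(F(w)+\overline{F(\bar w)})/2$. The resulting function is real on the real axis, and
$$
|F|\le1\text{ on }\Omega,\qquad |F|\le T^{-\psi+2\delta}\text{ on }\mathcal K,\qquad F(d)\ge cT^{-U_\kappa(d)-3\delta}. \tag{11}
$$

**The sequence.** The function $F(w)/(\frac32-w)$ has bounded norm in the Hardy space $H^2(\Omega)$. By the Paley–Wiener theorem, there is a real $f\in L^2(0,1)$ with $\|f\|\le C$ and
$$
\hat f(w):=\int_0^1y^{-w}f(y)\,dy=\frac{T^{-3\delta}F(w)}{3/2-w}.
$$
With $S=4T$, define
$$
v_t=S^{-1/2}\int_0^1(1-y/S)^{2T-t}f(y)\,dy\quad(t\le2T),\qquad v_t=0\quad(t>2T).
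$$
Summing a geometric series and using Hilbert's inequality,
$$
\|v\|^2=\iint\frac{f(y)f(y')}{y+y'-yy'/S}\,dy\,dy'\le2\pi\|f\|^2 .
$$
For $t\le2T$, the lag operator multiplies the integrand by $1-y/S$. Hence
$$
(1-L)^{-e}v_t=S^{e-1/2}\int_0^1y^{-e}(1-y/S)^{2T-t}f(y)\,dy=S^{e-1/2}\sum_{j\ge0}\binom{2T-t}{j}(-S)^{-j}\hat f(e-j).
$$
For $|t|\le2T$, the coefficient of $\hat f(e-j)$ in the sum has modulus at most $1/j!$. By (11), the terms with $j\ge1$ contribute at most $\tau=CT^{-(1+\kappa)/2-\delta}$, and $nT\tau^2\to0$. The term $j=0$ is $\rho(e)=S^{e-1/2}\hat f(e)$. The last inequality in (11) gives the required bound on $\rho(d)$. ∎

### C.3 Smallness on the Slits

**Lemma C.5.** *Let Assumptions 2 and 3(b) hold, and fix an integer $R\ge2$. For large $T$ and each $(v,\nu)$ satisfying (2), there is an entire function $F$ such that:*

*(i) $|F(w)|\le C\log T$ for $w\in\Omega$ with $|w-\frac12|\le R+1$;*

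*(ii) $|F(e-j)|\le CT^{-e}n^{-1/2}\log T$ for $e\in[d_-,d_+]$ and $1\le j\le R+1$;*

*(iii) $|\nu_1-T^{d-1/2}F(d)|\le CT^{-1/2}$.*

*The constant $C$ does not depend on $(v,\nu)$.*

*Proof.* Fix an integer $A\ge\kappa+2$. Use the taper with the fixed order $m=R+A^2+2$, and put $A'=(m+1)/(\frac12-d_+)$. Define
$$
M(w)=\frac1{2\pi}\int_{T^{-A'}\le|\theta|\le\pi}\varphi(z)(1-z)^{-w}\Big(\sum_tv_tz^{t-T}\Big)d\theta,\qquad F(w)=T^{1/2-w}\gamma_1M(w).
$$
Both functions are entire. For real $w\in[-m,d_+]$, the vector $M(w)$ differs from $\varphi(L)(1-L)^{-w}v_T$ by $O(T^{-m-1})$. Since $|\arg(1-z)|\le\pi/2$, Cauchy–Schwarz gives
$$
\|M(w)\|\le CT^{\operatorname{Re}w-1/2}\sqrt{\log T}\qquad(-m\le\operatorname{Re}w\le\tfrac12,\ \ |\operatorname{Im}w|\le R+1). \tag{12}
$$
This proves (i).

For (iii), apply $\varphi(L)$ at time $T$ to the residual $b_1(L)v_t-\nu_1$. Then use (2), the bound $\|\varphi\|_2\le CT^{-1/2}$, and the boundedness of $(1-z)^{-d}(g_1(z)-\gamma_1)$.

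For (ii), put
$$P_j(e)=T^{j+1/2}M(e-j),\qquad \Delta_j=\max_{e\in[d_-,d_+]}\|P_j(e)\|.$$
By (12), $\Delta_j\le CT^{1/2}$ for $1\le j\le m$. We improve this bound by a recursion.

Fix $1\le j\le m-A$. Apply $\varphi(L)(1-L)^j$ at time $T$ to each residual in (2). This removes $\nu$, and (3) gives
$$
\sum_{i\le n}\big|\varphi(L)(1-L)^jb_i(L)v_T\big|^2\le CT^{-2j-1}.
$$
By Assumption 2, on the unit circle and uniformly in $i$,
$$g_i(z)=\gamma_i+\sum_{r=1}^{A-1}\gamma_{i,r}(1-z)^r+O(|1-z|^A),$$
with bounded coefficients $\gamma_{i,r}$. Substituting this expansion and using (3) for its remainder,
$$
\Big(\frac1n\sum_{i\le n}|\gamma_iP_j(d_i)|^2\Big)^{1/2}\le C\Big(n^{-1/2}+T^{-1}\max_{1\le r<A}\Delta_{j+r}+T^{1/2-A}\Big). \tag{13}
$$

We next pass from the points $d_i$ to the whole interval. By (12), $\|P_j(e)\|\le T^2$ on the complex disc $|e|\le1$. So its Taylor polynomial $\tilde P$ of some degree $D\asymp\log T$ is within $T^{-A}$ of $P_j$ on $[d_-,d_+]$.

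Let $e^*$ maximize $\|\tilde P\|$ on this interval. Markov's inequality for polynomials gives $\|\tilde P'(e)\|\le CD^2\|\tilde P(e^*)\|$ there. Take a subinterval $I\ni e^*$ of length $c_0D^{-2}$, which exceeds $(\log n)^{-3}$ for large $T$. Assumption 3(b) yields
$$
\Big(\frac1n\sum_{i\le n,\ d_i\in I}|\gamma_i\tilde P(d_i)|^2\Big)^{1/2}\ge|I|^{1/2}\big(\sqrt{s^-}-Cc_0\sqrt{qs^+}\big)\|\tilde P(e^*)\|\ge\frac{c\,\|\tilde P(e^*)\|}{\log T},
$$
provided $c_0$ is a small enough constant. Combining this with (13) and $T^{1/2-A}\le n^{-1/2}$,
$$
\Delta_j\le C\log T\,\Big(n^{-1/2}+T^{-1}\max_{1\le r<A}\Delta_{j+r}\Big).
$$

Start from $j\le R+1$ and iterate $A$ times, which the choice of $m$ permits. We obtain
$$
\Delta_j\le Cn^{-1/2}\log T+C(\log T/T)^AT^{1/2}\le Cn^{-1/2}\log T .
$$
Since $F(e-j)=T^{-e}\gamma_1P_j(e)$, this proves (ii). ∎

### C.4 Preliminary Estimates

**Lemma C.6.** *Under the hypotheses of Proposition 3, with $\gamma_1>0$, there are estimators $\hat d_i\in[d_-,d_+]$ and $\hat\gamma_i$, based on differenced data, such that*
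$$P\Big(\max_{i\le n}\big(|\hat d_i-d_i|+|\hat\gamma_i-\gamma_i|\big)\le T^{-\eta}\Big)\to1 .$$

*Proof.* We use the standard method of comparing Haar variances at two scales. For $B\asymp\sqrt T$, let
$$x^{(B)}_{it}=B^{-1}(1-L^B)^2(1-L)^{-1}x_{it},$$
the difference between two adjacent block means. Let $\hat C_B(i,k)$ be the average of $x^{(B)}_{it}x^{(B)}_{kt}$ over $2B\le t\le T$.

The real part of the cross-spectral density of rows $i$ and $k$ is
$$\gamma_i\gamma_k\cos\big(\tfrac\pi2(d_i-d_k)\big)|\theta|^{-d_i-d_k}+O(1).$$
Integrating it against the squared transfer function gives
$$
E\hat C_B(i,k)=\gamma_i\gamma_k\cos\big(\tfrac\pi2(d_i-d_k)\big)\,\vartheta(d_i+d_k)\,B^{d_i+d_k-1}+O(B^{-1}),
$$
where $\vartheta(x)=\frac8\pi\int_{\mathbb R}\sin^4(y/2)|y|^{-2-x}dy$ is smooth and positive on $[0,1]$. The relative bias is therefore $O(T^{-d_-})$.

The spectral density $f_i$ of $x_i^{(B)}$ satisfies $\sup f_i\le CB^{2d_i}$ and $\int f_i\le CB^{2d_i-1}$. By Gaussianity,
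$$
\operatorname{var}\hat C_B(i,k)\le CT^{-1}\|f_i\|_2\|f_k\|_2\le C\,\frac BT\,B^{2(d_i+d_k-1)} .
$$
Every $L^r$ norm of a centered Gaussian quadratic form is at most a constant $C_r$ times its standard deviation. Markov's inequality and a union bound then show that, with probability tending to one, all $\hat C_B(i,k)$ have relative error $O(T^{-d_-}+T^{-1/5})=O(T^{-2\eta})$.

Take $B=\lfloor\sqrt T\rfloor$. Define $\hat d_i$ by $2^{2\hat d_i-1}=\hat C_{2B}(i,i)/\hat C_B(i,i)$, projected onto $[d_-,d_+]$, and set
$$
\hat\gamma_i=\operatorname{sign}\big(\hat C_B(i,1)\big)\Big(\frac{\hat C_B(i,i)}{\vartheta(2\hat d_i)B^{2\hat d_i-1}}\Big)^{1/2}.
$$
On the event just described, both errors are $O(T^{-2\eta}\log T)$ uniformly in $i$. ∎
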